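\documentclass{iopart}

\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The price of unknown noise in unbiased estimation of higher-order spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the least possible variance of estimators of higher-order spectra which, like the cross-power spectrum, need no noise model. The data are $k$ maps of one sky, with independent symmetric noise of unknown law. Unbiasedness is required for every sky, and variances are evaluated at Gaussian noise with the same covariance in all maps. The minimum over all estimators is the known-noise variance with its term of order $p$ multiplied by a number $R_{p,k}$ that depends only on $p$ and $k$. We compute $R_{p,k}$ for $p\le4$ and construct a trispectrum estimator which needs only three maps. With four or more it beats the cross-only estimator of CMB lensing at every sky; with four, its pure-noise variance is three times smaller. We also find the sharp growth rate of the price. If $k\to\infty$, $p/k\to\infty$ and $k^{-1}\log_2p\to\alpha<1$, then $R_{p,k}^{1/p}\to2/(1-2h^{-1}(\alpha))^2$, where $h$ is the binary entropy on $[0,1/2]$.
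\end{abstract}

\section{Introduction}

Most of what is learned from maps of the cosmic microwave background (CMB) comes from polynomial statistics. The angular power spectrum is quadratic in the sky, the bispectrum is cubic, and the usual estimate of the lensing power spectrum is quartic. Instrumental noise biases such statistics, and it is often hard to model accurately enough for the bias to be subtracted.

For the power spectrum, the remedy is to multiply maps with independent noise, as was done for WMAP \cite{wmap}. Polenta \etal \cite{polenta} computed what this costs. With $k$ equally noisy Gaussian channels, their formulae show that the pure-noise part of the variance is $k/(k-1)$ times its value when the noise is known. The same device extends to order $p$ if one keeps only products of $p$ different maps. Such \emph{cross-only} estimators were discussed for the trispectrum in \cite{ssz}, developed for lensing in \cite{madh}, applied to ACT data in \cite{act}, and adapted to iterative lensing reconstruction in \cite{legrand}. At order four they need at least four maps. A different approach removes the biased configurations of multipoles \cite{sd,shen}, but it does not protect against arbitrary anisotropic noise.

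On the statistical side, cross-only estimators are the symmetric statistics of Halmos \cite{halmos}, which are optimal for identically distributed observations with an unrestricted law. Instrumental noise, however, is normally taken to be Gaussian, or at least symmetric, and it is the covariance of each map that is in doubt. Unbiased estimation of functions of a normal mean is classical when the observations share one variance \cite{ls,stef}. For a general model, the least variance of an unbiased estimator is characterized abstractly by the bound of Barankin \cite{barankin}. We know of no evaluation of this bound for general $p$ when each channel has its own unknown noise.

Here we evaluate it, and so determine how far the programme of \cite{polenta} can be carried. Throughout, the noise is independent between maps and symmetric, estimators must be unbiased for each sky, and variances are compared at Gaussian noise with equal covariances. Section \ref{sec:est} introduces the estimators. Section \ref{sec:bound} gives the exact minimum variance in terms of constants $R_{p,k}$, of which $R_{2,k}=k/(k-1)$ is the factor of \cite{polenta}. Section \ref{sec:tri} shows that the cross-only trispectrum estimator can be improved at every sky, by a formula that comes close to the bound. Section \ref{sec:high} gives the exact exponential growth rate of $R_{p,k}$ when $k$ and $p/k$ are large; its proof, which is the longest, occupies the appendix. Section \ref{sec:con} discusses the scope of the results.

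\section{Higher-order estimators}
\label{sec:est}

We observe $k$ maps with a common beam and mask,
\begin{equation}
d_i=a+n_i\in\mathbb{R}^D,\qquad i=1,\dots,k .
\end{equation}
The coordinates may be pixels or real harmonic coefficients, of temperature or polarization. The sky $a$ is fixed and unknown, and we wish to estimate a real function $g(a)$. For the realized power at multipole $\ell$ we take $D=2\ell+1$ and $g(a)=|a|^2/(2\ell+1)$. A statistic of order $p$ has the form $g(a)=A(a,\dots,a)$, with $A$ a symmetric $p$-linear form.

If the sky is random and independent of the noise, the total variance of an unbiased estimator of $g(a)$ is the cosmic variance $\Var g(a)$ plus the average of the variance at fixed $a$. We therefore study only the latter.

\subsection{The standard estimator}

We shall often use Parseval's identity for Hermite polynomials. If $X$ is Gaussian with mean $x$ and identity covariance, $T(X)$ is square integrable, and $u(x)=\E T(X)$, then
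\begin{equation}
\Var T=\sum_{p\ge1}\frac{|\nabla^pu(x)|^2}{p!} . \label{parseval}
\end{equation}
Here $|\cdot|^2$ is the sum of the squares of all entries of a tensor. For a polynomial $T$ we have $u=e^{\Delta/2}T$, where $\Delta$ is the Laplacian.

Suppose that the $n_i$ are independent centred Gaussian vectors with a known positive definite covariance $N$, and choose coordinates in which $N=I$. For a polynomial $g$, the best unbiased estimator is $e^{-\Delta/(2k)}g$ evaluated at the mean map, which is a complete sufficient statistic \cite{ls}. By equation~\ref{parseval} its variance is
\begin{equation}
\sum_{p\ge1}V_p,\qquad V_p=\frac{|\nabla^pg(a)|^2}{p!\,k^p} . \label{Vp}
\end{equation}
We always define $V_p$ in these coordinates. It scales as the $p$th power of the noise covariance, so the last term dominates when the signal is weak. For the power spectrum this estimator is the noise-subtracted auto-spectrum.

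\subsection{Noise-blind estimators}
\label{sec:blind}

We call a measurable function $T(d_1,\dots,d_k)$ \emph{noise-blind} for $g$ if it is integrable and $\E T=g(a)$, for every $a$ and all independent noises such that $n_i$ has finite moments and the same law as $-n_i$. The laws may differ between channels, and the noise may be anisotropic and correlated between pixels.

An elementary argument shows that such estimators exist up to order $2^k-1$. For $\epsilon\in\{-1,1\}^k$ put
\begin{equation}
t=\sum_i\epsilon_i2^{i-1},\qquad y_t=\sum_i\epsilon_i2^{i-1}d_i . \label{flip}
\end{equation}
The number $t$ takes $2^k$ different values, and $y_t$ has the law of $ta+\sum_i2^{i-1}n_i$. If $g$ is a homogeneous polynomial of degree $p$, then $\E g(y_t)$ is a polynomial in $t$ of degree at most $p$, in which $t^p$ has coefficient $g(a)$. For $p<2^k$, a divided difference of order $p$ of the values $g(y_t)$ is therefore noise-blind. This is an exact form of extrapolation to zero noise, in the spirit of \cite{simex}.

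To control the variance we need a wider class. On real polynomials in $\xi=(\xi_1,\dots,\xi_k)$ we use the Fischer--Bargmann inner product $(P,F)=[F(\partial)P](0)$ \cite{bargmann}. Monomials are orthogonal, with $\|\xi^\beta\|^2=\beta!$. If $P=\sum w_{i_1\dots i_p}\xi_{i_1}\cdots\xi_{i_p}$ with $w$ symmetric, then $\|P\|^2=p!\,|w|^2$, and we put
\begin{equation}
A[P]=\sum_{i_1,\dots,i_p}w_{i_1\dots i_p}A(d_{i_1},\dots,d_{i_p}) .
\end{equation}
Write $\one=(1,\dots,1)$. We call a homogeneous $P$ of degree $p$ a \emph{weight} if
\begin{equation}
P(\one)=1,\qquad \partial^{2\beta}P(\one)=0\quad\mbox{for every multi-index }\beta\ne0 . \label{weight}
\end{equation}

If $P$ is a weight, $A[P]$ is noise-blind for $A(a,\dots,a)$. Indeed, the forms $A=v^{\otimes p}$ span all symmetric forms, and for them $A[P]=P(v\cdot d_1,\dots,v\cdot d_k)$. Expand this about $(v\cdot a)\one$. Terms containing an odd power of some $v\cdot n_i$ have mean zero. By equation~\ref{weight} and homogeneity, all the other terms vanish except $(v\cdot a)^p$.

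We define the \emph{price} of a weight, and the least price at order $p$, by
\begin{equation}
R(P)=\frac{k^p\|P\|^2}{p!}=k^p|w|^2,\qquad R_{p,k}=\min_PR(P) ,
\end{equation}
with $R_{p,k}=\infty$ if there is no weight of degree $p$.

This minimum has a dual description. Let $s=\xi_1+\dots+\xi_k$, and call a polynomial \emph{even} if it is a polynomial in $\xi_1^2,\dots,\xi_k^2$. Consider the affine space
\begin{equation}
\fl \mathcal{F}_p=\Big\{s^p+\sum_{j=1}^ps^{p-j}c_j\ :\ c_j\mbox{ even and homogeneous of degree }j\Big\} ,
\end{equation}
where $c_j=0$ is allowed. Since $(P,s^j\xi^{2\beta})=j!\,\partial^{2\beta}P(\one)$ when $j+2|\beta|=p$, equation~\ref{weight} says that $(P,F)=p!$ for all $F\in\mathcal{F}_p$. Let $F^*$ be the element of $\mathcal{F}_p$ of least norm. If $F^*=0$ there is no weight. Otherwise $P_p^*=p!F^*/\|F^*\|^2$ is a weight, and it has least norm by the Cauchy--Schwarz inequality. In both cases
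\begin{equation}
R_{p,k}=\frac{p!\,k^p}{\min_{F\in\mathcal{F}_p}\|F\|^2} . \label{dual}
\end{equation}

\section{The variance bound}
\label{sec:bound}

The lower bound needs much less than noise-blindness. Let $N$ be positive definite. We call $T$ \emph{locally noise-blind at} $(a_0,N)$ if it is integrable and unbiased for $g(a)$ under independent centred Gaussian noise with covariances $N_i$, for all $(a,N_1,\dots,N_k)$ in some neighbourhood of $(a_0,N,\dots,N)$. The neighbourhood may be arbitrarily small.

\begin{theorem}
\label{th:bound}
The price $R_{p,k}$ is finite exactly when $p<2^k$. If $T$ is locally noise-blind for $g$ at $(a_0,N)$, then near $a_0$ the function $g$ is a polynomial of degree less than $2^k$. Moreover, at the sky $a_0$ and with Gaussian noise of covariance $N$ in every channel,
\begin{equation}
\Var T\ge\sum_{p=1}^{2^k-1}R_{p,k}V_p . \label{bound}
\end{equation}
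For every polynomial $g$ of degree less than $2^k$ and every $(a_0,N)$, some noise-blind estimator attains equality at that point.
\end{theorem}

The proof differentiates the condition of unbiasedness, following the method of Bhattacharyya \cite{bhatt}. Take $N=I$, and let $u(x_1,\dots,x_k;N_1,\dots,N_k)$ be the mean of $T$ when $d_i$ is Gaussian with mean $x_i$ and covariance $N_i$. For some $\delta>0$, $T$ is integrable when all means are $a_0$ and all covariances are $(1+\delta)I$. Up to constants, this density dominates the densities with $x_i$ near $a_0$ and $N_i$ near $I$, together with their derivatives of any fixed order. Hence $u$ is smooth there and may be differentiated under the integral.

Fix $v\in\mathbb{R}^D$ and write $\mathcal{D}_i=v\cdot\nabla_{x_i}$. By the heat equation, $\mathcal{D}_i^2u$ is twice the derivative of $u$ with respect to $N_i$ in the direction $vv^T$. On the diagonal $x_1=\dots=x_k=a$ we have $u=g(a)$, whatever the $N_i$. Thus $\mathcal{D}^{2\beta}u=0$ on the diagonal for all $\beta\ne0$. The operator $\sum_i\mathcal{D}_i$ differentiates along the diagonal, so
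\begin{equation}
[F(\mathcal{D}_1,\dots,\mathcal{D}_k)u](a,\dots,a)=(v\cdot\nabla)^pg(a)\qquad\mbox{for all }F\in\mathcal{F}_p . \label{key}
\end{equation}

The polynomial $\prod_\epsilon(t-\epsilon\cdot\xi)$ is monic of degree $2^k$ in $t$, its coefficients are even, and it vanishes at $t=s$. Hence $0\in\mathcal{F}_p$ for all $p\ge2^k$. For these $p$ the price is infinite, and equation~\ref{key} gives $\nabla^pg=0$. For $p<2^k$ we apply equation~\ref{key} to the estimator of $a^p$ obtained from equation~\ref{flip} with $D=1$. This shows that $0\notin\mathcal{F}_p$, so the price is finite.

Now let $p<2^k$, let $f$ be the symmetric coefficient tensor of $F^*$, and let $U=\nabla^pu$ be the tensor of derivatives in the means at $(a_0,\dots,a_0)$, with $N_i=I$. A symmetric tensor is determined by its values on the $v^{\otimes p}$, so equation~\ref{key} gives
\begin{equation}
\sum_{i_1,\dots,i_p}f_{i_1\dots i_p}U_{(i_1,m_1)\dots(i_p,m_p)}=(\nabla^pg(a_0))_{m_1\dots m_p} .
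\end{equation}
By the Cauchy--Schwarz inequality, $|\nabla^pg(a_0)|^2\le|f|^2|U|^2$. Since $|f|^2=k^p/R_{p,k}$, this reads $|U|^2/p!\ge R_{p,k}V_p$. If $\Var T$ is finite, equation~\ref{parseval} now yields equation~\ref{bound}; otherwise there is nothing to prove.

To attain the bound, put
\begin{equation}
T_0=g(a_0)+\sum_{p=1}^{2^k-1}\frac{1}{p!}\,(\nabla^pg(a_0))[P_p^*](d_1-a_0,\dots,d_k-a_0) \label{T0}
\end{equation}
and $T=e^{-\Delta/2}T_0$, with $\Delta$ acting on all $kD$ variables. By section~\ref{sec:blind} and Taylor's formula, $T_0$ is noise-blind for $g$. For $r\ge1$, all derivatives $\partial^{2\beta}\Delta^rP_p^*$ vanish at $\one$, including the one with $\beta=0$. The same expansion as in section~\ref{sec:blind} then gives $\E\Delta^rT_0=0$ for every sky and every symmetric noise. So $T$ is noise-blind too. When $N_i=I$ its mean function $u$ is $T_0$, whose $p$th derivative at $(a_0,\dots,a_0)$ is $w\otimes\nabla^pg(a_0)$, with $w$ the tensor of $P_p^*$. Equation~\ref{parseval} gives equality in equation~\ref{bound}, and the theorem is proved.

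\section{The trispectrum}
\label{sec:tri}

The estimator just constructed is tuned to one sky. Up to order four, we now show that little or nothing is lost by using a fixed formula.

\subsection{The price up to order four}

Write $[211]$ for the average of $\xi_i^2\xi_j\xi_l$ over distinct indices, and similarly for other exponents. The cross-only weights are $[11]$, $[111]$ and $[1111]$. The weight of least norm is unique, hence invariant under permutations of the channels, so it is a combination of such brackets.

At order two, equation~\ref{weight} excludes $[2]$ and leaves only $[11]$. At order four it excludes $[4]$ and $[22]$. Apart from normalization, the remaining condition at orders three and four is $\Delta P(\one)=0$. We have $\Delta[21]=2[1]$, $\Delta[3]=6[1]$, $\Delta[211]=2[11]$ and $\Delta[31]=6[11]$. The invariant weights are therefore
\begin{eqnarray}
B_\theta=(1-\theta)[111]+\theta\left(\frac32[21]-\frac12[3]\right), \\
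Q_\lambda=(1-\lambda)[1111]+\lambda\left(\frac32[211]-\frac12[31]\right), \label{Q}
\end{eqnarray}
and all of them are harmonic. Counting monomials gives
\begin{eqnarray}
\fl R(B_\theta)=\frac{k^2}{k-1}\left\{\frac{(1-\theta)^2}{k-2}+\frac{(k+2)\theta^2}{4}\right\}, \label{RB}\\
\fl R(Q_\lambda)=\frac{k^3}{(k-1)(k-2)}\left\{\frac{(1-\lambda)^2}{k-3}+\frac{(k+4)\lambda^2}{16}\right\}. \label{RQ}
\end{eqnarray}
For $k=2$ we must take $\theta=1$, and for $k=3$ we must take $\lambda=1$; the corresponding first term is then absent. In all cases the minima occur at
\begin{equation}
\theta^*=\frac{4}{k^2},\qquad\lambda^*=\frac{16}{k^2+k+4} .
\end{equation}
Thus $R_{1,k}=1$ and
\begin{equation}
\fl R_{2,k}=\frac{k}{k-1},\qquad R_{3,k}=\frac{k+2}{k-1},\qquad R_{4,k}=\frac{k^3(k+4)}{(k-1)(k-2)(k^2+k+4)} . \label{prices}
\end{equation}

For the power spectrum with $N=C_\ell^NI$, the unavoidable excess variance is
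\begin{equation}
(R_{2,k}-1)V_2=\frac{2}{2\ell+1}\,\frac{(C_\ell^N)^2}{k^2(k-1)} .
\end{equation}
This is exactly the excess found in \cite{polenta}, so at equal noise no noise-blind estimator improves on the cross-power spectrum. Up to order three the prices agree with the classical ones for a normal sample with a single unknown variance. The freedom of the channels to differ first matters at order four.

\subsection{Comparison with the cross-only estimator}

\begin{theorem}
\label{th:tri}
Let $k\ge3$ and $g(a)=A(a,a,a,a)$, with $A$ symmetric and non-zero. The estimator $A[Q_{\lambda^*}]$ is noise-blind. Suppose that the noise is Gaussian, with the same positive definite covariance in all channels. Then at every sky its variance is at most
\begin{equation}
1+\frac{4(k+4)^2}{(k^2-4)(k^2+k+4)^2} \label{excess}
\end{equation}
times the lower bound of equation~\ref{bound}. If also $k\ge4$, its variance is strictly smaller at every sky than that of the cross-only estimator $A[Q_0]$.
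\end{theorem}

To prove this, take $N=I$ and put $\partial_+=\sum_i\partial_i$. Direct differentiation gives
\begin{equation}
\partial_+Q_\lambda=4B_{\lambda/4},\qquad\partial_+B_\theta=3[11],\qquad\partial_+[11]=2[1] .
\end{equation}
Consequently the Taylor expansion of $A[Q_\lambda]$ about any sky has the form of equation~\ref{T0}, with weights $[1]$, $[11]$, $B_{\lambda/4}$ and $Q_\lambda$. Also $A[Q_\lambda]$ is harmonic, so it equals its own mean function $u$. Both facts are immediate for $A=v^{\otimes4}$ and extend by linearity. Equation~\ref{parseval} now gives
\begin{equation}
\Var A[Q_\lambda]=V_1+\frac{k}{k-1}V_2+R(B_{\lambda/4})V_3+R(Q_\lambda)V_4 . \label{varQ}
\end{equation}

At $\lambda=\lambda^*$ only the third coefficient differs from that in equation~\ref{bound}. By equation~\ref{RB},
\begin{equation}
\frac{R(B_\theta)}{R_{3,k}}=1+\frac{(\theta-\theta^*)^2}{\theta^*(1-\theta^*)} ,
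\end{equation}
and at $\theta=\lambda^*/4$ this is the factor in equation~\ref{excess}. Since $0<\lambda^*/4<\theta^*$, moving $\lambda$ from $0$ to $\lambda^*$ strictly lowers both the third and the fourth coefficient. As $V_4>0$, the proof is complete.

With four maps the weight is
\begin{equation}
Q_{2/3}=\frac13[1111]+[211]-\frac13[31] ,
\end{equation}
and the factor in equation~\ref{excess} is $28/27$. Table~\ref{tab} lists the coefficients. If a fixed data set is divided into $k$ equal independent parts, $N$ is proportional to $k$ and the $V_p$ do not depend on $k$, so all rows can be compared. In the pure-noise term, the new estimator with three splits already beats the cross-only estimator with four. When the signal dominates, the first terms prevail and the gain is small.

\begin{table}[ht]
\caption{\label{tab}Coefficients of $V_1,\dots,V_4$ in the variance of a quartic statistic, for Gaussian noise with equal covariances. With known noise they all equal one.}
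\begin{indented}
\item[]\begin{tabular}{@{}llllll}
\br
$k$ & Estimator & $V_1$ & $V_2$ & $V_3$ & $V_4$\\
\mr
4 & cross-only & 1 & $4/3$ & $8/3$ & $32/3$\\
4 & $A[Q_{2/3}]$ & 1 & $4/3$ & $56/27$ & $32/9$\\
4 & lower bound & 1 & $4/3$ & $2$ & $32/9$\\
3 & $A[Q_1]$ & 1 & $3/2$ & $369/128$ & $189/32$\\
3 & lower bound & 1 & $3/2$ & $5/2$ & $189/32$\\
\br
\end{tabular}
\end{indented}
\end{table}

In lensing one subtracts from the quartic statistic terms of degree at most two, such as the realization-dependent Gaussian bias \cite{madh}. If these have fixed coefficients and are estimated with the weights $[11]$ and $[1]$, equation~\ref{varQ} holds for the resulting polynomial $g$. The comparison is then unchanged.

\section{Effect of high order}
\label{sec:high}

Cross-only estimators stop at $p=k$, whereas the price is finite up to $p=2^k-1$. One might expect it to grow faster than exponentially once $p$ passes $k$. In fact it remains exponential in $p$ as long as $p\le2^{\alpha k}$ for some $\alpha<1$, and its rate can be found exactly. Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$.

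\begin{theorem}
\label{th:high}
Let $k\to\infty$, and let $p=p_k<2^k$ satisfy $p/k\to\infty$ and $k^{-1}\log_2p\to\alpha\in[0,1]$. Define $\rho\in[0,1]$ by $h((1-\rho)/2)=\alpha$. Then
\begin{equation}
R_{p,k}^{1/p}\to\frac{2}{\rho^2} ,
\end{equation}
the limit being infinite when $\alpha=1$.
\end{theorem}

Since $V_p$ scales as the $p$th power of the noise covariance, the limit is the factor by which the noise power is effectively multiplied in the term of order $p$. If $p$ is much larger than $k$ but subexponential in $k$, ignorance of the noise costs as much as doubling its power. At $p=2^{k/2}$ the factor is about $3.29$.

The proof is given in the appendix and uses equation~\ref{dual}. The entropy enters because about $2^{\alpha k}$ sign patterns $\epsilon$ satisfy $\sum_i\epsilon_i\ge\rho k$. For the lower bound on the price, we use the degree of $F$ to suppress these extreme patterns. For the upper bound, we show that slightly less extreme patterns are too numerous to be suppressed.

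\section{Conclusions}
\label{sec:con}

For independent symmetric noise and estimators unbiased at every sky, we have found the least variance at Gaussian noise with equal covariances. The excess variance computed in \cite{polenta} cannot be reduced, but its accepted extension to the trispectrum can. With four maps, a fixed change of weights divides the pure-noise variance by three and comes within a factor $28/27$ of the bound at every sky. For large $k$ and $p/k$, the price has the rate given by Theorem~\ref{th:high}.

Two assumptions deserve emphasis. First, the new estimators use the symmetry of the noise, whereas cross-only estimators need only zero mean. Some such assumption is necessary to go beyond order $k$: if the $d_i$ are Bernoulli variables with mean $a$, every expectation is a polynomial in $a$ of degree at most $k$ (compare \cite{halmos}). Second, the lower bound concerns unbiasedness at each sky, a property that cross-only estimators have. It does not cover methods such as \cite{sd,shen}, which are unbiased only after averaging over a restricted ensemble of skies.

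Our estimators remain unbiased when the channels have different noise levels, but we have not optimized them for that case. We also leave open the growth rate of $R_{p,k}$ when $p$ is proportional to $k$.

\appendix
\section*{Appendix}
\setcounter{section}{1}

We prove Theorem~\ref{th:high}. For a homogeneous polynomial $F$ of degree $p$, let $|F|_\infty$ be the maximum of $|F|$ on the unit sphere of $\mathbb{C}^k$. Then
\begin{equation}
p!\,|F|_\infty^2\le\|F\|^2\le p!\,{p+k-1\choose p}|F|_\infty^2 .
\end{equation}
The first inequality is Cauchy--Schwarz for the coefficient tensor. The second follows from $\|F\|^2=\E|F(Z)|^2$ and $\E|Z|^{2p}=(p+k-1)!/(k-1)!$, where $Z$ is a standard complex Gaussian vector. Since $p/k\to\infty$, the binomial coefficient is $e^{o(p)}$. Put $M=\min_{F\in\mathcal{F}_p}|F|_\infty$. By equation~\ref{dual}, it is enough to prove
\begin{equation}
M^{2/p}/k\to\rho^2/2 . \label{goal}
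\end{equation}
Below, $\epsilon\xi$ denotes the vector $(\epsilon_1\xi_1,\dots,\epsilon_k\xi_k)$.

\subsection*{The upper bound on $M$}

For $\kappa>0$ define Hermite-type polynomials $G_J\in\mathcal{F}_J$ by
\begin{equation}
\sum_{J\ge0}\frac{z^J}{J!}G_J(\xi)=\exp\Big(z\sum_j\xi_j-\frac{\kappa z^2}{2}\sum_j\xi_j^2\Big) ,
\end{equation}
and let $b=\max_{x\in\mathbb{R}}(\log\cosh x-\kappa x^2)$. Take $|\xi|=1$ and $|z|=r$, and write $z\xi_j=x_j+iy_j$. The moduli of the right-hand side at the points $\epsilon\xi$ add up to
\begin{equation}
2^k\prod_j\cosh(x_j)\,e^{-\kappa(x_j^2-y_j^2)/2}\le2^ke^{kb+\kappa r^2/2} .
\end{equation}
Cauchy's formula on the circle $r^2=J/\kappa$ gives
\begin{equation}
\sum_\epsilon|G_J(\epsilon\xi)|\le2^ke^{kb}J!\,(e\kappa/J)^{J/2} . \label{herm}
\end{equation}

If $\alpha=0$, take $J=p$ and $\kappa=k/(2p)$. From $\log\cosh x\le|x|$ we get $b\le1/(4\kappa)$. Hence
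\begin{equation}
M\le|G_p|_\infty\le2^kp!\,(e/p)^p(k/2)^{p/2}=e^{o(p)}(k/2)^{p/2} ,
\end{equation}
which is the required bound, since $\rho=1$.

If $\alpha>0$, fix $\sigma\in(\rho,1)$, so that $\gamma=h((1-\sigma)/2)<\alpha$. Define $x_0$ by $\tanh x_0=\sigma$, and take
\begin{equation}
\kappa=\frac{\sigma}{2x_0},\qquad J=\lceil k\sigma x_0\rceil,\qquad m=\lfloor p/J\rfloor .
\end{equation}
As $\tanh(x)/x$ decreases for $x>0$, the maximum defining $b$ occurs at $x_0$. Thus $b=\log\cosh x_0-\sigma x_0/2$. We also have $\kappa J=k\sigma^2/2+O(1)$ and $\log(2\cosh x_0)-\sigma x_0=\gamma\log2$. Stirling's formula turns equation~\ref{herm} into
\begin{equation}
\fl \sum_\epsilon|G_J(\epsilon\xi)|\le O(\sqrt k)\,2^{\gamma k}\left(\frac{k\sigma^2}{2}\right)^{J/2}\le\frac me\left(\frac{k\sigma^2}{2}\right)^{J/2} . \label{sumG}
\end{equation}
The last step holds for large $k$, because $m=2^{\alpha k+o(k)}$.

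Let $\Sigma_j$ be the $j$th elementary symmetric function of the $2^k$ polynomials $G_J(\epsilon\xi)$. A change of sign of any $\xi_i$ permutes these polynomials, so $\Sigma_j$ is even, and it is homogeneous of degree $jJ$. Let $\Sigma_j'$ be the same function with the term $\epsilon=\one$ omitted. From $\sum_j\Sigma_j'z^j=(1+zG_J)^{-1}\sum_j\Sigma_jz^j$ we obtain
\begin{equation}
(-1)^m\Sigma_m'=G_J^m+\sum_{j=1}^m(-1)^j\Sigma_jG_J^{m-j}\in\mathcal{F}_{mJ} .
\end{equation}
Hence $F=(-1)^ms^{p-mJ}\Sigma_m'$ belongs to $\mathcal{F}_p$. On the unit sphere we have $|s|\le\sqrt k$ and $|\Sigma_m'|\le(\sum_\epsilon|G_J(\epsilon\xi)|)^m/m!$. Using equation~\ref{sumG} and $m!\ge(m/e)^m$, we find
\begin{equation}
M\le k^{p/2}(\sigma^2/2)^{mJ/2} .
\end{equation}
Since $mJ/p\to1$, letting $\sigma$ decrease to $\rho$ gives $\limsup M^{2/p}/k\le\rho^2/2$. This also settles the case $\alpha=1$.

\subsection*{A lemma on polynomials}

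For the converse, we need to bound a polynomial at one point from its values on a large, well spread set.

\begin{lemma}
\label{lem}
Let $\nu_k$ be finitely supported probability measures on $\mathbb{R}$ that converge weakly to a non-degenerate Gaussian law. Suppose that, for a constant $K$,
\begin{equation}
(\nu_k\times\nu_k)\{|t-t'|\le2r\}\le Kr^{1/2}+\delta_k\qquad\mbox{for all }r>0 , \label{pair}
\end{equation}
where $\delta_k>0$ and $p_k\delta_k\to0$. Then any complex polynomials $q_k$ of degree at most $p_k$ satisfy
\[
|q_k(0)|\le e^{o(p_k)}\max_{t\in\mathrm{supp}\,\nu_k}|q_k(t)| .
\]
\end{lemma}

To prove it, we may assume $q_k(0)\ne0$. Fix $L>0$, and let $\omega$ be the probability measure with density $1/(Lt)$ on $[e^{-L},1]$. For complex $z\ne0$ and $t>0$ we have $|1-t/z|\ge|1-t/|z||$. Keeping only the range where the logarithm is negative gives
\begin{equation}
\int\log|1-t/z|\,d\omega(t)\ge\frac1L\int_0^2\log|1-t|\,\frac{dt}{t}=-\frac{\pi^2}{4L} . \label{logunif}
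\end{equation}

Put $r_k=\delta_k^2$. By equation~\ref{pair}, a disc of radius $r\ge r_k$ has $\nu_k$-mass at most $(K+1)^{1/2}r^{1/4}$. The union of the closed discs of radius $r_k$ about the zeros of $q_k$ splits into at most $p_k$ disjoint sets of diameter at most $2r_k$. The squares of their masses add up to at most $(K+1)\delta_k$. By Cauchy--Schwarz, the union has mass at most $((K+1)p_k\delta_k)^{1/2}$, which tends to zero.

Remove this union from $\nu_k$, multiply by the ratio of the density of $\omega$ to the limiting Gaussian density, and normalize. The ratio is bounded, and continuous except at two points. We thus obtain, for large $k$, probability measures $\omega_k$ on $[e^{-L},1]\cap\mathrm{supp}\,\nu_k$ that converge weakly to $\omega$. For every zero $z$ of $q_k$ and \emph{every} $r>0$, they satisfy $\omega_k\{|t-z|\le r\}\le K'r^{1/4}$, with $K'$ independent of $k$ and $z$.

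For $\eta>0$, replacing $\log|t-z|$ by $\log\max(|t-z|,\eta)$ therefore raises its $\omega_k$-integral by at most
\[
\int_0^\eta K'r^{1/4}\,\frac{dr}{r}=4K'\eta^{1/4} .
\]
The truncated functions have Lipschitz constant $1/\eta$ in $t$, so their integrals against $\omega_k-\omega$ tend to zero uniformly in $z$. Combining this with equation~\ref{logunif} and summing over the zeros, we get
\begin{equation}
\int\log\left|\frac{q_k(t)}{q_k(0)}\right|d\omega_k(t)\ge-p_k\left\{\frac{\pi^2}{4L}+4K'\eta^{1/4}+o(1)\right\} .
\end{equation}
The lemma follows on letting $k\to\infty$, then $\eta\to0$, then $L\to\infty$.

\subsection*{The lower bound on $M$}

We use two published results.
\begin{enumerate}
\item \emph{Sampling without replacement} \cite{hajek}. Draw a uniform sample without replacement from $y_1,\dots,y_k$, with sampling fraction tending to a limit in $(0,1)$. If $\max_j(y_j-\bar y)^2/\sum_j(y_j-\bar y)^2\to0$, the standardized sample sum is asymptotically standard normal.
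\item \emph{The Carbery--Wright inequality} (\cite{cw}, Theorem 8, with $q=2$). There is an absolute constant $C$ such that, for any log-concave random vector $Y$, any real polynomial $\psi$ of degree at most $n$ and any $x>0$,
\[
(\E|\psi(Y)|^{2/n})^{1/2}\,\Pr\{|\psi(Y)|\le x\}\le Cx^{1/n} .
\]
\end{enumerate}

Let $\alpha<1$ and fix $\sigma\in(0,\rho)$. Put $l=\lfloor(1-\sigma)k/2\rfloor$ and $t_0=k-2l\ge\sigma k$. Let $S$ be the set of sign vectors with exactly $l$ negative entries. Since $h((1-\sigma)/2)>\alpha$, we have $p/|S|\to0$. Choose $F\in\mathcal{F}_p$ with $|F|_\infty=M$, and write
\begin{equation}
F(\xi)=\Phi(s,\xi),\qquad\Phi(t,\xi)=t^p+\sum_{j=1}^pt^{p-j}c_j(\xi) .
\end{equation}
Then $\Phi(t,0)=t^p$. As the $c_j$ are even, we also have $\Phi(\epsilon\cdot\xi,\xi)=F(\epsilon\xi)$.

\emph{Step 1: averaging over a strip.} Let $Y_1,\dots,Y_k$ be independent, with density $1/(2\cosh(\pi y/2))$. This law is symmetric and log-concave, with variance one and characteristic function $1/\cosh$. With an independent fair sign, the law of $\pm1+iY_j$ is the harmonic measure at $0$ of the strip $|\mathrm{Re}\,z|<1$. The function $|\Phi(t_0,\xi)|^{1/p}$ is continuous, subharmonic in each $\xi_j$, and of at most linear growth. We may therefore apply the sub-mean inequality in each variable in turn. Evenness lets us take all the signs positive, so
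\begin{equation}
t_0\le\E W,\qquad W=|\Phi(t_0,\one+iY)|^{1/p} . \label{submean}
\end{equation}

\emph{Step 2: many points at which $\Phi$ is small.} Given $Y$, define
\begin{equation}
q(\tau)=\Phi(t_0+i\sqrt k\,\tau,\one+iY),\qquad\tau_\epsilon=\epsilon\cdot Y/\sqrt k ,
\end{equation}
and let $\nu_k$ be the law of $\tau_\epsilon$ for $\epsilon$ uniform on $S$. Then $W=|q(0)|^{1/p}$. For $\epsilon\in S$ we have $\epsilon\cdot(\one+iY)=t_0+i\sqrt k\,\tau_\epsilon$, and hence
\begin{equation}
|q(\tau_\epsilon)|=|F(\epsilon(\one+iY))|\le M(k+|Y|^2)^{p/2} . \label{small}
\end{equation}

\emph{Step 3: these points are well spread.} Put
\begin{equation}
\mathcal{E}=\frac{1}{|S|^2}\sum_{\epsilon,\epsilon'\in S,\ \epsilon\ne\epsilon'}|\tau_\epsilon-\tau_{\epsilon'}|^{-1/2} .
\end{equation}
If $\epsilon$ and $\epsilon'$ differ in $H\ge1$ places, $\tau_\epsilon-\tau_{\epsilon'}$ has the law of $2(Y_1+\dots+Y_H)/\sqrt k$. Fourier inversion and $\cosh^Hx\ge1+Hx^2/2$ bound its density by $\sqrt{k/(8H)}$. Thus
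\[
\E|\tau_\epsilon-\tau_{\epsilon'}|^{-1/2}\le1+\sqrt{2k/H} .
\]
For a uniformly chosen pair, $H/2$ is hypergeometric, with mean $l(k-l)/k$ of order $k$ and variance at most $k$. By Chebyshev's inequality, $H$ is below half its mean with probability $O(1/k)$. It follows that $\E\mathcal{E}\le K_0$ for large $k$, where $K_0$ depends only on $\sigma$.

For a large constant $K$, let $\Omega_k$ be the event
\begin{equation}
\fl \mathcal{E}\le K,\qquad\Big|\sum_jY_j\Big|\le K\sqrt k,\qquad\big||Y|^2-k\big|\le k^{3/4},\qquad\max_j|Y_j|\le k^{1/4} .
\end{equation}
The inequalities of Markov and Chebyshev, and the exponential tails of $Y_j$, give $\Pr(\Omega_k^c)\le K_0/K+1/K^2+o(1)$.

Take any sequence of values of $Y$ in $\Omega_k$. Every subsequence has a further subsequence along which $\sum_jY_j/\sqrt k$ tends to some $y$. Along it, result (i) shows that $\nu_k$ converges to the Gaussian law with mean $\sigma y$ and variance $1-\sigma^2$. The bound $\mathcal{E}\le K$ gives equation~\ref{pair}, with constant $\sqrt2K$ and $\delta_k=1/|S|$. Lemma~\ref{lem} therefore applies to $q$. Since the sequence was arbitrary, equation~\ref{small} gives non-random numbers $W_k^*$ such that
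\begin{equation}
W\le W_k^*=(1+o(1))\sqrt{2k}\,M^{1/p}\qquad\mbox{on }\Omega_k .
\end{equation}

\emph{Step 4: the exceptional event.} The function $W^{2p}$ is a real polynomial in $Y$ of degree at most $2p$. For large $K$ and $k$ we have $\Pr(\Omega_k)\ge1/2$, so result (ii) gives $(\E W^2)^{1/2}\le2CW_k^*$. By equation~\ref{submean} and Cauchy--Schwarz,
\begin{equation}
\sigma k\le\E W\le W_k^*\left\{1+2C\Pr(\Omega_k^c)^{1/2}\right\} .
\end{equation}
Letting $k\to\infty$, then $K\to\infty$, and finally $\sigma\to\rho$, we obtain $\liminf M^{2/p}/k\ge\rho^2/2$. This proves equation~\ref{goal}, and with it Theorem~\ref{th:high}.

\end{document}
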